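# Minimax Regret of Rotting Infinitely Many-armed Bandits for Every Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely many-armed bandits with sub-Gaussian noise in which an adaptive adversary lowers the mean reward of the pulled arm. The total decrease is at most $V_T$ (slow rotting), and there are fewer than $S_T$ decreases (abrupt rotting). We determine the minimax regret up to universal constants for every distribution of initial means, specified up to a factor of two, and every pair of budgets. One algorithm, whose only input is the horizon $T$, attains it. For distributions with tail exponent $\beta$, the result gives the exact order of the regret for every $\beta>0$, including logarithmic factors. For $\beta<1$ the orders are $V_T^{1/3}T^{2/3}+\sqrt T$ and $\sqrt{S_TT}$, which confirms a conjecture of Kim, Vojnović and Yun.

## 1 Introduction

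In a bandit problem with infinitely many arms, an agent either pulls an arm it has already tried or draws a new one from a reservoir [3, 4, 13]. This models a recommender whose catalogue is too large to explore. In the *rotting* version, an arm can also lose value when it is pulled, as an item does when users tire of it.

Kim, Vojnović and Yun [10] introduced this problem for uniform initial means and a bounded rotting rate. In [11] they considered the budgets $V_T$ and $S_T$ for $\beta$-regular reservoirs, in which a new arm is within $x$ of the best mean with probability $\Theta(x^\beta)$. With $b=\max\{\beta,1\}$, their Theorems 3.1 and 3.3 give the regret bounds

$$\tilde O\big(V_T^{\frac1{b+2}}T^{\frac{b+1}{b+2}}+T^{\frac b{b+1}}\big)\qquad\text{and}\qquad \tilde O\big(S_T^{\frac1{b+1}}T^{\frac b{b+1}}+\bar V_T\big),$$

where $\bar V_T$ is the expected total rotting. The algorithm needs $\beta$ and the budget. Their parameter-free variant pays an additional $T^{(2b+1)/(2b+2)}$ and requires a weaker adversary. Their lower bounds have $\beta$ in place of $b$, which leaves a polynomial gap for $\beta<1$. They conjectured that the upper bounds are the correct ones, and left optimal parameter-free regret open.

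Suk and Kim [12] removed the need to know the budgets when $\beta$ is known and the observed rewards lie in $[0,1]$. In that model they match the lower bounds of [11] up to logarithms. Their analysis uses the fact that a $[0,1]$-valued reward with mean near 1 has small variance. It therefore settles neither question in the sub-Gaussian model of [11].

We answer both questions as special cases of a result that assumes nothing about the reservoir.

**Table 1.** Minimax regret for $\beta$-regular reservoirs, up to constants. Here $\psi(z)=\log(ez)\log(e\log(ez))$. The last column is for rotting rates at most 1; larger rates add the total rotting.

| | Slow rotting | Abrupt rotting |
|---|---|---|
| $\beta<1$ | $V_T^{1/3}T^{2/3}+\sqrt T$ | $\sqrt{S_TT}$ |
| $\beta=1$ | $(V_T\psi(T/V_T))^{1/3}T^{2/3}+\sqrt{T\psi(T)}$ | $\sqrt{S_TT\psi(T/S_T)}$ |
| $\beta>1$ | $V_T^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}$ | $S_T^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}$ |

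**Summary of Contributions.**

- We give an algorithm that knows neither the reservoir nor the budgets. Its regret bound holds for every reservoir, against a fully adaptive adversary, and depends only on the rotting that actually occurs (Theorem 3.1).
- We prove lower bounds that match it up to universal constants (Theorem 4.1 and Corollary 4.3).
- For each $\beta$-regular reservoir we obtain the rates in Table 1. This closes the polynomial gap for $\beta<1$ and the logarithmic gaps for every $\beta$.

## 2 Problem Statement

Write $\Delta_t(a)=1-\mu_t(a)$ for the gap of arm $a$ at time $t$. When a new arm is selected, its initial gap $\Delta(a)\in[0,1]$ is drawn independently of the past, with distribution function $F(x)=\mathbb P(\Delta(a)\le x)$. We call $F$ the *reservoir*. It is *$\beta$-regular* if $\kappa_1x^\beta\le F(x)\le\kappa_2x^\beta$ on $[0,1]$ for some $\kappa_1,\kappa_2>0$.

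At time $t\le T$ the agent pulls $a_t$ and observes $r_t=\mu_t(a_t)+\eta_t$. We call $X_t=1-r_t$ the *loss*. Conditionally on everything determined before this observation, $\mathbb E e^{\theta\eta_t}\le e^{\theta^2/2}$ for all real $\theta$. The regret of a policy $\pi$ is $R^\pi(T)=\sum_{t=1}^T\Delta_t(a_t)$.

**Assumption 2.1 (Adaptive adversary).** After pull $t<T$, an adversary who knows the policy and the whole past lowers the mean of $a_t$ by some $\rho_t\ge0$. The other means do not change.

The adversary is *admissible* for $V_T\in[0,T]$ and $S_T\in\{1,\dots,T\}$ if $\sum_t\rho_t\le V_T$ and $1+\sum_t\mathbb 1(\rho_t>0)\le S_T$. Taking $S_T=T$ leaves only the slow rotting constraint. If $S_T=1$ we take $V_T=0$. Let $\bar V_T=\mathbb E\sum_t\rho_t$.

For integers $K\ge0$, let $D_K$ be the number of arms whose total rotting is at least $2^{-K}$. It is nondecreasing in $K$. For an admissible adversary,

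$$1+D_K\le m_K^*:=\min\{S_T,\ 1+\lfloor V_T2^K\rfloor\}.\tag{1}$$

For a nonnegative vector $w$ with sum $\|w\|$, let $H(w)=\sum_kw_k\log(e\|w\|/w_k)$, where zero entries contribute zero. Define the *search cost*

$$\Gamma_K(F)=\frac{H(w_0,\dots,w_K)}{F(2^{-K})},\qquad w_k=2^kF(2^{-k}),$$

with $\Gamma_K=\infty$ if the denominator is zero. Then $\Gamma_0=1$, $\Gamma_K\ge2^K$, and $\Gamma_K$ is nondecreasing. For a sequence $m=(m_K)$, define

$$\Phi_F(m)=\min_{K\ge0}\big\{T2^{-K}+m_K\Gamma_K(F)\big\}.$$

The first term is the cost of settling for gap $2^{-K}$. The second is the cost of finding such an arm $m_K$ times.

**Remark 2.2.** The function $H$ is a total weight multiplied by one plus an entropy over scales. It is a regret analogue of the *gap entropy* of best-arm identification, introduced by Chen and Li [6] and studied in [7]. Their conjecture for that problem was recently proved [1, 14]. The idea of distributing error probability over scales comes from this line of work, although we use none of its results.

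## 3 Algorithm and Regret Analysis

Algorithm 1 runs in phases. Phase $K$ looks for an arm with gap of order $2^{-K}$ and has budget $B_K=T2^{-K}$. Each new arm takes tests at the scales $1,\frac12,\dots,2^{-K}$, and the last test continues until the arm is rejected. Every test is charged to the budget. When the budget runs out, the target gap doubles. We write $\log_+=\max\{\log,0\}$.

> **Algorithm 1 (Budgeted Threshold Tests).** Input: $T$. Stop immediately after the $T$-th pull.
>
> For each phase $K=\lfloor\log_2T\rfloor,\dots,1$, set $Z=M_0=\dots=M_K=0$ and proceed as follows.
>
> 1. Select a new arm $a$ and set $k=0$.
> 2. Increase $M_k$ by one. Set $\ell=1+\big\lceil\log_+\frac{B_K}{2^kM_k}\big\rceil$ and increase $Z$ by $2^k\ell$. If $Z>B_K$, the phase *overflows*: discard $a$ and start the next phase.
> 3. *Test $k$.* Pull $a$ repeatedly, and let $Y_i$ be the sum of the first $i$ losses in this test. As soon as $Y_i>2^k\ell+3\cdot2^{-k}i$, reject $a$ and go to step 1. If $k<K$ and $a$ survives $4^k\ell$ pulls, increase $k$ by one and go to step 2.
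>
> In the final phase $K=0$, pull a new arm in every round.

Staged tests of one arm at a time appear in [4, 9]. Targets or restarts driven by the observed loss appear in [5, 12]. The level $\ell$ resembles the exploration term of MOSS [2], but it counts tests at a scale rather than pulls of an arm. A scale at which many arms are tested thus gets cheaper tests, and this is how the algorithm adapts to $F$.

**Theorem 3.1.** There is a universal constant $C$ such that, for every reservoir $F$ and every adversary, Algorithm 1 satisfies

$$\mathbb E[R^\pi(T)]\le C\,\mathbb E[\Phi_F(1+D)]+\bar V_T.$$

In particular, its regret against an admissible adversary is at most $C\Phi_F(m^*)+\bar V_T$.

*Proof sketch.* The full proof is in Appendix A.3. The rejection rule keeps the regret of phase $K$ of order $B_K$, apart from the last pull of each arm. An arm whose gap stays below $2^{1-K}$ is unlikely to be rejected, so the phase selects about $(1+D_K)/F(2^{-K})$ arms at most. The levels $\ell$ cost no more than those of the best fixed allocation of error probabilities, up to an additive $B_K/2$. Hence overflow is unlikely once $B_K$ exceeds a constant multiple of $(1+D_K)\Gamma_K$. ∎

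**Slow Rotting ($V_T$) and Abrupt Rotting ($S_T$).** Let $b=\max\{\beta,1\}$. Put $\psi_\beta=\psi$ if $\beta=1$ and $\psi_\beta\equiv1$ otherwise. Define

$$R_V=\big(V_T\psi_\beta(T/V_T)\big)^{\frac1{b+2}}T^{\frac{b+1}{b+2}}+\psi_\beta(T)^{\frac1{b+1}}T^{\frac b{b+1}},\qquad R_S=\big(S_T\psi_\beta(T/S_T)\big)^{\frac1{b+1}}T^{\frac b{b+1}},$$

where the first term of $R_V$ is zero if $V_T=0$.

**Corollary 3.2.** If $F$ is $\beta$-regular, then $\Phi_F(m^*)\asymp\min\{R_V,R_S\}$. Algorithm 1 has regret $O(R_V)$ under slow rotting and $O(R_S+\bar V_T)$ under abrupt rotting. The constants depend only on $\beta,\kappa_1,\kappa_2$.

*Proof.* See Appendix A.4. ∎

## 4 Regret Lower Bounds

The lower bounds use independent standard Gaussian noise. They apply to all policies, including randomized ones and those that return to earlier arms.

**Theorem 4.1.** There is a universal $c>0$ with the following property. Let $F$ be any reservoir and $m$ any sequence of integers in $[1,T]$. Then there are an index $K$ and an adversary who lowers at most $m_K-1$ arms, once each and by $2^{-K}$, such that:

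(a) For some reservoir $G$ with $F/2\le G\le F$, every policy has $\mathbb E[R^\pi(T)]\ge c\,\Phi_F(m)$ under $G$.

(b) If $\theta\in(0,1)$ and $F(\theta x)\le F(x)/2$ for all $x\in(0,1]$, every policy has $\mathbb E[R^\pi(T)]\ge c\theta\,\Phi_F(m)$ under $F$ itself.

*Proof.* See Appendix A.5. ∎

For $m=m^*$ this adversary is admissible. An additive term for the total rotting is also needed, as observed in [11]. We use the following version.

**Proposition 4.2.** Let the reservoir have mean gap $\bar\Delta$. For every policy, some admissible adversary forces $\mathbb E[R^\pi(T)]\ge\frac14\min\{V_T,T\bar\Delta\}$.

*Proof.* See Appendix A.6. ∎

**Corollary 4.3 (Minimax regret).** Take the worst case over admissible adversaries and 1-sub-Gaussian noise.

(a) For every $F$, the minimax regret over the reservoirs $G$ with $F/2\le G\le2F$ is
$$\Theta\big(\Phi_F(m^*)+V_T\big),$$
with universal constants.

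(b) For every single $\beta$-regular reservoir, the minimax regret is $\Theta(\min\{R_V,R_S\}+V_T)$, with constants depending only on $\beta,\kappa_1,\kappa_2$.

Algorithm 1 attains both rates.

*Proof.* See Appendix A.6. ∎

Table 1 follows. For slow rotting take $S_T=T$, and note that $V_T\le R_V=O(T)$. For abrupt rotting with rates at most 1, we have $\bar V_T\le S_T\le R_S$, and Theorem 4.1(b) applies with $m\equiv S_T$.

The results also cover tails that are not polynomial. For example, $F(x)=e^{1-1/x}$ has $\Gamma_K\asymp e^{2^K}$ and satisfies the condition in Theorem 4.1(b) with $\theta=1/2$. Its minimax regret under abrupt rotting with rates at most 1 is therefore $\Theta(T/\log(eT/S_T))$.

## 5 Conclusion

The regret of rotting infinitely many-armed bandits is determined by the search cost $\Gamma_K$, the number of arms the adversary can spoil at each scale, and the total rotting. A single algorithm attains the resulting rate without knowing any of these quantities.

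## A Appendix

### A.1 Limitations & Discussion

As in [11], the horizon, the noise scale and the benchmark value 1 are known, and the bounds hold in expectation. For bounded rewards, [12] gives high-probability bounds, allows means to rise, and obtains smaller rates when $\beta<1$. Our results do not imply those. Our constants are large, and we report no experiments.

The neighbourhood in Corollary 4.3(a) cannot always be replaced by $F$ alone. If every initial gap is zero, pulling a new arm in every round has no regret.

### A.2 Properties of $H$

Gibbs' inequality gives

$$H(w)=\min\Big\{\sum_kw_k\log(e/q_k):\ q_k\ge0,\ \sum_kq_k\le1\Big\}.\tag{2}$$

Hence $H$ is coordinatewise nondecreasing and positively homogeneous, and $H(w)\ge\|w\|$.

**Lemma A.1.** If $0\le v_k\le\sum_{j=0}^K2^{-|k-j|}w_j$ for $0\le k\le K$, then $H(v)\le10H(w)$.

*Proof.* Assume $w\ne0$. We have $\sum_{i\in\mathbb Z}2^{-|i|}=3$ and $\sum_{i\in\mathbb Z}|i|2^{-|i|}=4$. Use (2) with $q_k=\sum_j2^{-|k-j|}w_j/(3\|w\|)$. Bounding $q_k$ below by its $j$-th summand gives

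$$H(v)\le\sum_{j,k}2^{-|k-j|}w_j\log\frac{3e\,2^{|k-j|}\|w\|}{w_j}\le3H(w)+(3\log3+4\log2)\|w\|\le10H(w).\qquad∎$$

### A.3 Proof of Theorem 3.1: Regret Upper Bound of Algorithm 1

Assume $\bar V_T<\infty$, and let $P_K$ be the probability that phase $K$ starts. Within phase $K$, write $\delta=2^{-K}$ and $B=B_K$. A test is *run* if step 2 does not overflow. The tests run in a phase satisfy $\sum2^k\ell\le B$.

For any $\theta$ fixed at the start of a test, the process $\exp(\theta\sum\eta_t-\theta^2i/2)$, with the sum over the first $i$ pulls of the test, is a nonnegative supermartingale. By Ville's inequality, it reaches $e^x$ with conditional probability at most $e^{-x}$.

**Lemma A.2.** The expected regret in phase $K$ is at most $10B_KP_K$ plus the expected rotting in that phase.

*Proof.* For $K=0$ this holds because new arms have gap at most 1. Let $K\ge1$, and let $k_t$ be the index of the test in round $t$. Sums over $t$ below range over the phase.

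A test with $k<K$ has at most $4^k\ell$ pulls, and the tests with $k=K$ have at most $T$ pulls in total. Therefore $\sum_t2^{-k_t}\le2B$.

A test with $i$ pulls has total loss at most $2^k\ell+3\cdot2^{-k}i$, plus its last loss if it ends in rejection. That last loss satisfies

$$X_t=\Delta_t(a_t)-\eta_t\le1+(\text{total rotting of }a_t)+2^k+2^{-k}\eta_t^2/4.$$

Each arm is rejected at most once, and $1+2^k\le2\cdot2^k\ell$. Summing over tests,

$$\sum_tX_t\le B+6B+2B+\sum_t\rho_t+\frac14\sum_t2^{-k_t}\eta_t^2.$$

The phase and the test of round $t$ are determined before $\eta_t$ is drawn. The noise has conditional mean zero and conditional second moment at most 1. So the left side has the same expectation as the regret of the phase, and the last term has expectation at most $BP_K/2$. ∎

Say that an arm is *wrongly rejected* if it is rejected although its gap was at most $2\delta$ at all of its pulls.

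**Lemma A.3.** Consider an arm selected in phase $K\ge1$, and condition on the past before its selection.

(a) Given also its initial gap, it is wrongly rejected with probability at most $e^{-2}$.

(b) It increases $M_k$ with probability at most $2^{10-k}v_k$, where $v_k=\sum_{j\le k}2^{j-k}w_j$.

*Proof.* (a) Since $2\delta\le2\cdot2^{-k}$, a wrong rejection at pull $i$ of test $k$ requires $-\sum\eta_t>2^k\ell+2^{-k}i$. Taking $\theta=-2^{1-k}$ shows that, given the start of the test, this has probability at most

$$e^{-2\ell}\le e^{-2}\,2^kM_k/B.$$

Once the arm has increased $M_k$, that counter stays fixed until the arm is discarded. At the start of the last test run on the arm, $\sum_k2^kM_k\le Z\le B$. So on every sample path, the displayed bounds sum to at most $e^{-2}$ over the tests run on the arm. Taking expectations proves (a).

(b) Let $k\ge1$, and suppose the initial gap is $\Delta>16\cdot2^{-k}$. To increase $M_k$, the arm must survive the $n=4^{k-1}\ell$ pulls of test $k-1$. This requires $Y_n\le8\cdot2^{-k}n\le n\Delta/2$. Rotting only increases gaps, so the noise in this test must sum to at least $n\Delta/2$. Taking $\theta=\Delta/2$ bounds the probability by $e^{-n\Delta^2/8}\le32\cdot4^{-k}\Delta^{-2}$.

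For every $k\ge0$ and every $\Delta$, the probability is thus at most $\min\{1,256\cdot4^{-k}\Delta^{-2}\}$. Integrating over $[0,2^{-k}]$ and the intervals $(2^{-j-1},2^{-j}]$, $j<k$, gives at most

$$F(2^{-k})+\sum_{j<k}2^{10}4^{j-k}F(2^{-j})\le2^{10-k}v_k.\qquad∎$$

**Lemma A.4.** If $K\ge1$, $\Gamma_K<\infty$ and $\nu>0$, then

$$\mathbb P(\text{phase }K\text{ overflows},\ 1+D_K\le\nu)\le2^{17}\,\frac{\nu\Gamma_K}{B_K}\,P_K.$$

*Proof.* The event is empty if $\nu<1$. Otherwise, condition on the history at the start of the phase.

Call an arm of the phase *counted* if at most $\nu-1$ earlier arms of the phase have total rotting at least $\delta$. This is decided before its initial gap is drawn. The counted arms form an initial segment. Let $N$ be their number, and let $N'$ be the number of them with initial gap at most $\delta$. Then $\mathbb EN'=F(\delta)\mathbb EN$.

As in [11], we charge discarded good arms to the adversary. Every counted arm except the last was rejected, and at most $\nu-1$ of these arms have total rotting at least $\delta$. Each of the others with initial gap at most $\delta$ was wrongly rejected. Lemma A.3(a) gives $\mathbb EN'\le\nu+e^{-2}\mathbb EN'$, so

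$$\mathbb EN\le2\nu/F(\delta).\tag{3}$$

Put $q_k=v_k/(2\|v\|)$, which is positive since $w_0=1$. The level computed when $M_k=i$ satisfies

$$\ell\le2+\log\frac1{q_k}+\log_+\frac{q_kB}{2^ki}.$$

For $y>0$ we have $\sum_{i\ge1}\log_+(y/i)\le\int_0^y\log(y/s)\,ds=y$. Therefore, at all times,

$$Z\le\sum_k2^kM_k\Big(2+\log\frac1{q_k}\Big)+\frac B2.\tag{4}$$

Let $U$ be the final value of the sum in (4) when only increments by counted arms are included. If $1+D_K\le\nu$, all arms of the phase are counted, so overflow implies $U>B/2$. By Lemma A.3(b), inequality (3) and Lemma A.1,

$$\mathbb EU\le2^{10}\,\mathbb EN\sum_kv_k\Big(2+\log\frac{2\|v\|}{v_k}\Big)\le2^{10}\cdot\frac{2\nu}{F(\delta)}\cdot3H(v)\le2^{16}\nu\Gamma_K.$$

Markov's inequality completes the proof. ∎

**Conclusion.** Write $\widehat\Phi=\Phi_F(1+D)\ge1$. Since $(1+D_K)\Gamma_K$ is nondecreasing and $B_K$ is decreasing, $\widehat\Phi\ge\min\{B_K,(1+D_K)\Gamma_K\}$ for every $K$.

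Apply Lemma A.4 with $\nu=2^{-19}B_K/\Gamma_K$. If $1+D_K>\nu$, then $B_K\le2^{19}\widehat\Phi$. Hence

$$P_{K-1}\le\tfrac14P_K+\mathbb P(B_K\le2^{19}\widehat\Phi).$$

This also holds when $\Gamma_K=\infty$, because the last probability is then 1.

Multiply by $B_{K-1}=2B_K$ and sum over $K\ge1$. The first phase has budget less than 2, and the budgets not exceeding $y$ sum to at most $2y$. Thus

$$\sum_KB_KP_K\le2+\tfrac12\sum_KB_KP_K+2^{21}\,\mathbb E\widehat\Phi.$$

So $\sum_KB_KP_K\le2^{23}\,\mathbb E\widehat\Phi$. Lemma A.2 gives the first claim of the theorem, and (1) gives the second. ∎

### A.4 Proof of Corollary 3.2

Here $w_k\asymp2^{k(1-\beta)}$. By monotonicity and homogeneity, $H(w)$ has the same order as $H$ of this geometric sequence. For $\beta\ne1$, the normalized sequence has entropy bounded uniformly in $K$. Hence

$$H(w)\asymp\begin{cases}2^{K(1-\beta)},&\beta<1,\\(K+1)\log(e(K+1)),&\beta=1,\\1,&\beta>1.\end{cases}$$

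In all cases $\Gamma_K\asymp\delta^{-b}\psi_\beta(1/\delta)$, where $\delta=2^{-K}$.

For fixed $p\ge1$ and $0<U\le T$,

$$\min_{\delta=2^{-K}}\big\{T\delta+U\delta^{-p}\psi_\beta(1/\delta)\big\}\asymp T\delta_0,\qquad\delta_0=\Big(\frac UT\,\psi_\beta(T/U)\Big)^{\frac1{p+1}}.\tag{5}$$

Indeed, $\delta_0=O(1)$, so there is a dyadic $\delta\le1$ with $\delta\asymp\delta_0$. At this point $\psi_\beta(1/\delta)\asymp\psi_\beta(T/U)$, and both terms are of order $T\delta_0$. The terms are monotone in opposite directions, which proves (5).

Taking $(U,p)=(S_T,b)$ shows that the constant sequence $S_T$ has $\Phi_F\asymp R_S$. For the sequence $1+V_T2^K$, apply (5) with $(1,b)$ and, if $V_T>0$, with $(V_T,b+1)$. Each gives a lower bound on $\Phi_F$, and the larger of the two minimizers $\delta$ gives a matching upper bound. So this sequence has $\Phi_F\asymp R_V$.

Since $m_K^*\asymp\min\{S_T,1+V_T2^K\}$, the first claim follows. The regret bounds follow from Theorem 3.1 and $V_T\le R_V$. ∎

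### A.5 Proof of Theorem 4.1: Regret Lower Bound for Every Reservoir

Consider one arm that does not rot. Under $\mathbb P_y$, its losses $X_1,X_2,\dots$ are independent $\mathcal N(y,1)$. A *rule of length $n$* is a stopping time $\tau\in\{1,\dots,n\}$ for these losses. When the gap $\Delta$ is drawn from $G$, define

$$\lambda_G(n)=\inf_\tau\frac{\mathbb E[\Delta\tau]}{\mathbb E\tau},$$

with the infimum over rules of length $n$. This is a finite-horizon index in the sense of Gittins [8].

**Lemma A.5.** Suppose the adversary lowers each arm by $\delta$ just after its $n$-th pull. Then at most $(T-1)/n$ arms rot, and under $G$ every policy has expected regret at least $T\min\{\lambda_G(n),\delta\}$.

*Proof.* Each rotted arm uses $n$ of the first $T-1$ pulls, which gives the first claim.

Number the arms in order of first pull. Generate in advance the policy's random seed and each arm's initial gap and noise sequence, all independently. Let $N_a$ be the number of pulls of arm $a$.

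Condition on the seed and the data of all arms other than $a$. This determines whether $N_a\ge1$. If so, $N_a\wedge n$ is a rule of length $n$, because whether pull $i+1$ of arm $a$ ever occurs depends only on its first $i$ losses. Hence $\mathbb E[\Delta(a)(N_a\wedge n)]\ge\lambda_G(n)\,\mathbb E[N_a\wedge n]$.

The regret is at least $\sum_a[\Delta(a)(N_a\wedge n)+\delta(N_a-n)_+]$, and $\sum_aN_a=T$. ∎

**Lemma A.6.** A rule $\tau$ of length $n$ satisfies $\mathbb E_y\tau\ge e^{-|y-x|\sqrt n}\,\mathbb E_x\tau$ for all $x,y$.

*Proof.* Let $f(y)=\mathbb E_y\tau$ and $W_i=\sum_{j\le i}(X_j-y)$. Differentiating the Gaussian density and applying optional stopping gives $f'(y)=\mathbb E_y[\tau W_n]=\mathbb E_y[\tau W_\tau]$. Now $\mathbb E_y\tau^2\le nf(y)$, and Wald's identity gives $\mathbb E_yW_\tau^2=f(y)$. By Cauchy–Schwarz, $|f'|\le\sqrt n\,f$. ∎

The next lemma shows that a rule cannot discard arms quickly at many scales at once. It is a Kraft-type inequality, and it produces the entropy in the lower bound, in the spirit of [7].

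**Lemma A.7.** Let $\tau$ be a rule of length $n\ge4^K$, let $x\in[0,2^{-K}]$, and put $u=\mathbb E_x\tau/n$. For $0\le k\le K$ define

$$L_k=\inf_{0\le y\le2^{-k}}\frac{\mathbb E_y\tau}{4^ku}.$$

Then $L_k\ge1/e$ and $\sum_{k=0}^Ke^{-1600L_k}\le1$.

*Proof.* Let $s(i)=\mathbb P_x(\tau>i)$. The averages $\bar s(h)=h^{-1}\sum_{i=0}^{h-1}s(i)=\mathbb E_x[\tau\wedge h]/h$ are nonincreasing, and $\bar s(n)=u$. So $\alpha_k=\bar s(4^k)/u$ is nonincreasing and at least 1 for $k\le K$. Lemma A.6, applied to $\tau\wedge4^k$, gives

$$L_k\ge\alpha_k/e\ge1/e.\tag{6}$$

*Step 1.* Fix an integer $d\ge1$, and put $J=4^d/2$ and $\varepsilon=e^{-J-13}$. We claim that

$$k+d\le K\ \text{ and }\ \alpha_{k+d}\ge(1-\varepsilon)\alpha_k\quad\Longrightarrow\quad L_k\ge J/100.\tag{7}$$

Let $h=4^k$ and $p=\bar s(h)$. By monotonicity, $(1-\varepsilon)p\le\bar s(2Jh)\le(p+s(Jh))/2$. Hence

$$(1-2\varepsilon)p\le s(Jh)\le s(h)\le p.$$

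In particular, $s(h)\ge p/2$ and $\mathbb P_x(h<\tau\le Jh)\le2\varepsilon p$.

Let $W_i=\sum_{j\le i}(X_j-x)$ and $A=\{\tau>h,\ |W_h|\le2\sqrt h\}$. Since $\mathbb E_xW_{\tau\wedge h}^2=ph$, Chebyshev's inequality gives $\mathbb P_x(A)\ge s(h)-p/4\ge p/4$. Also $\mathbb P_x(A)\le p$.

Take $y\in[0,2^{-k}]$, so that $|y-x|\le h^{-1/2}$. The likelihood ratio of the first $i$ losses is

$$\Lambda_i=\exp\big((y-x)W_i-i(y-x)^2/2\big).$$

On $A$ we have $e^{-5/2}\le\Lambda_h\le e^2$. Thus $\mathbb P_y(A)\ge p/50$. By independence of the later losses,

$$\mathbb E_x[\Lambda_{Jh}^2\mathbb 1_A]\le e^4e^{(J-1)h(y-x)^2}p\le e^{J+3}p.$$

Cauchy–Schwarz now gives

$$\mathbb P_y(A,\ \tau\le Jh)\le\sqrt{2\varepsilon p\cdot e^{J+3}p}=\sqrt2\,e^{-5}p\le p/100.$$

So $\mathbb P_y(\tau>Jh)\ge p/100$, and $\mathbb E_y\tau\ge Jhp/100$. Since $p\ge u$, this proves (7).

*Step 2.* Let $I_d=\{k\le K:L_k<4^d/200\}$. For $k\in I_d$, inequality (6) gives $\alpha_k<J$. If also $k+d\le K$, then (7) gives $\log\alpha_k-\log\alpha_{k+d}>\varepsilon$.

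Within one residue class modulo $d$, these decreases occur on non-overlapping intervals, so their sum is at most $\log J$. At most $d$ indices have $k+d>K$. Using $d(1+\log J)\le J^2/2\le e^J$, we obtain

$$|I_d|\le d+d\,e^{J+13}\log J\le e^{4^d+13}.$$

For each $k$, take the least $d$ with $k\in I_d$. By (6), $d\ge2$, and minimality gives $1600L_k\ge2\cdot4^d$. Therefore

$$\sum_ke^{-1600L_k}\le\sum_{d\ge2}e^{13-4^d}<1.\qquad∎$$

**Lemma A.8.** Let $\delta=2^{-K}$ and $n\ge4^K$. If $\lambda_F(n)<\delta/2$, then $\Gamma_K(F)\le5\cdot10^4\,n\delta$.

*Proof.* Choose a rule with $\mathbb E[\Delta\tau]\le\delta\,\mathbb E\tau/2$. Then $\mathbb E[\tau\mathbb 1(\Delta\le\delta)]\ge\mathbb E\tau/2$, and in particular $F(\delta)>0$.

Let $x$ maximize the continuous function $\mathbb E_x\tau$ on $[0,\delta]$, and define $u$ and $L_k$ as in Lemma A.7. Then $\mathbb E\tau\le2F(\delta)nu$, so

$$\mathbb E[\Delta\tau]\le n\delta F(\delta)\,u.$$

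Put $z_k=2^k\,\mathbb P(2^{-k-1}<\Delta\le2^{-k})$ for $k<K$, and $z_K=2^KF(\delta)$. The definition of $L_k$ gives $\mathbb E[\Delta\tau]\ge\frac u2\sum_{k<K}z_kL_k$. Taking $y=x$ in that definition gives $L_K\le n4^{-K}$. Together these yield

$$\sum_{k=0}^Kz_kL_k\le3n\delta F(\delta).$$

By Lemma A.7 we may use $q_k=e^{-1600L_k}$ in (2). Since $L_k\ge1/e$,

$$H(z)\le\sum_kz_k(1+1600L_k)\le1603\cdot3\,n\delta F(\delta).$$

Finally, $w_k=\sum_{j=k}^K2^{k-j}z_j$, so $H(w)\le10H(z)$ by Lemma A.1. ∎

**Conclusion.** Let $K$ be the least index with $m_K\Gamma_K(F)>10^5\,T2^{-K}$. It exists because $\Gamma_K\ge2^K$, and $K\ge1$ because $m_0\Gamma_0\le T$. Put $\delta=2^{-K}$. Evaluating the definition of $\Phi_F$ at $K-1$ gives

$$\Phi_F(m)\le2(1+10^5)\,T\delta.\tag{8}$$

Use the adversary of Lemma A.5 with $n=\lceil T/m_K\rceil\le2T/m_K$. Since $(T-1)/n<m_K$, it lowers at most $m_K-1$ arms.

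*Case 1: $n\ge4^K$.* If $\lambda_F(n)<\delta/2$, Lemma A.8 would give $m_K\Gamma_K\le10^5\,T\delta$, contrary to the choice of $K$. So the regret under $F$ is at least $T\delta/2$. With (8), this proves (a) and (b).

*Case 2: $n<4^K$.* By Lemma A.6, every rule of length $n$ has $\mathbb E_y\tau\le e\,\mathbb E_{y'}\tau$ for all $y,y'\in[0,\delta]$. Suppose that a reservoir $G$ and some $\theta\in(0,1]$ satisfy

$$\mathbb P(\Delta<\theta\delta)\le\mathbb P(\theta\delta\le\Delta\le\delta).\tag{9}$$

Then $\mathbb E[\tau\mathbb 1(\Delta<\theta\delta)]\le e\,\mathbb E[\tau\mathbb 1(\Delta\ge\theta\delta)]$. Hence $\lambda_G(n)\ge\theta\delta/(1+e)$, and the regret under $G$ is at least $\theta T\delta/4$.

Under the hypothesis of (b), condition (9) holds for $G=F$. For (a), take $G=F/2$ on $[0,\delta)$ and $G=F$ on $[\delta,1]$. This moves half of the mass below $\delta$ to the point $\delta$, so (9) holds with $\theta=1$. In both cases (8) completes the proof. ∎

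### A.6 Proofs of Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* We may assume $V_T>0$, so that $S_T\ge2$. In the run without rotting, let $p_t$ be the conditional probability that $a_t$ is pulled again, given the actions and rewards through time $t$. Note that $p_T=0$. Let $\sigma$ be the first time with $p_t\ge1/2$, and let $\sigma=\infty$ if there is none.

Suppose $\mathbb P(\sigma<\infty)\ge1/2$. The adversary sets $\rho_\sigma=V_T$ and does nothing else. The observations agree with those of the run without rotting until $a_\sigma$ is pulled again. Such a pull occurs with probability at least $1/4$ and costs at least $V_T$.

Otherwise, the adversary does nothing. The number of distinct arms pulled equals the number of last pulls, whose expectation is $\sum_t\mathbb E(1-p_t)\ge T/4$. Each first pull costs $\bar\Delta$ in expectation. ∎

*Proof of Corollary 4.3.* (a) If $F/2\le G\le2F$, monotonicity and homogeneity of $H$ give $\Gamma_K(G)\le4\Gamma_K(F)$. Theorem 3.1 then gives the upper bound. Theorem 4.1(a) gives the lower bound $c\,\Phi_F(m^*)$. The reservoir equal to $F/2$ on $[0,1)$ belongs to the class and has mean gap at least $1/2$, so Proposition 4.2 gives the lower bound $V_T/8$.

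(b) A $\beta$-regular reservoir satisfies the condition of Theorem 4.1(b) with $\theta=(\kappa_1/(2\kappa_2))^{1/\beta}$. In particular $F(\theta)\le1/2$, so its mean gap is at least $\theta/2$. The claim follows from Theorem 3.1, Corollary 3.2, Theorem 4.1(b) and Proposition 4.2. ∎
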